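# Limits of Convex M-Estimation from Nonlinear Observations with Application to Quadratic and Bilinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the number of noiseless nonlinear observations needed for exact recovery by any estimator that averages a convex loss over the observations. The loss may be an arbitrary convex function of the parameter, may include constraints, and may depend on an initial guess. The class contains Bahmani's estimator for difference of convex observations, with any decomposition and any anchor formed as an empirical average. As an application, we consider random quadratic equations of rank of order $r$ in $d$ unknowns, with an initial guess of relative error $\sigma$. The optimal sample complexity in the class is $d(1+\sigma^2\min\{r,d\})$, up to a factor $O(\log^2 d)$. Thus full-rank equations require nearly $d^2$ observations for every fixed $\sigma$, although nonconvex methods need only $O(d)$. If the loss may combine $b$ full-rank equations at a time, the optimal sample complexity is $d+\sigma^2d^2/b$, up to the same factor.

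**Keywords:** nonlinear regression, convex programming, M-estimation, lower bounds, quadratic equations.

## 1 Introduction

Let $f_1,\dots,f_n$ be independent draws of a random continuously differentiable function on $\mathbb R^d$. A vector $x_\star$ is to be recovered from the noiseless observations
$$y_i=f_i(x_\star),\qquad i=1,\dots,n. \tag{1}$$
If each $f_i$ is given as a difference of convex (DC) functions $f_i^+-f_i^-$, one can use the convex program of Bahmani [1],
$$\widehat x\in\operatorname*{argmin}_x\ \frac1n\sum_{i=1}^n\max\{f_i^+(x)-y_i,\ f_i^-(x)\}-\langle a_0,x\rangle. \tag{2}$$
In well-conditioned models this program returns $x_\star$ from $O(d)$ observations, provided that an oracle supplies an *anchor* $a_0$ close to $\frac1{2n}\sum_i(\nabla f_i^++\nabla f_i^-)(x_\star)$. It is suggested in [1] that the anchor can be obtained by evaluating this average at an initial guess $x_0$ of the kind used by nonconvex methods. We ask how far the approach can go when the decomposition, the formula for the anchor, and the loss may all be redesigned.

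Split the observations into $N=n/b$ batches of size $b$. Let $F_k:\mathbb R^d\to\mathbb R^b$ collect the functions in batch $k$, and put $Y_k=F_k(x_\star)$. A *convex M-estimator with batch size $b$* is a program
$$\widehat x\in\operatorname*{argmin}_x\ \frac1N\sum_{k=1}^N\ell(x;F_k,Y_k), \tag{3}$$
where $\ell$ is convex in $x$. It is *exact* if its objective is finite at $x_\star$ and $x_\star$ is the unique minimizer. The usual case is $b=1$. This case includes (2) whenever $a_0$ is an average of terms that are each computed from one observation and the initial guess.

Theorem 1 bounds from below the sample size of every exact estimator (3), in terms of the curvature of the level sets of the observation functions. Theorem 2 applies this bound to random quadratic equations of rank of order $r$. When the initial guess has relative error $\sigma$, the optimal sample size $n_\star$ satisfies
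$$c\,d\left(1+\frac{\sigma^2\min\{r,d\}}{b\log^2d}\right)\ \le\ n_\star\ \le\ C\,d\left(1+\sigma^2\min\Big\{r,\frac db\Big\}\right). \tag{4}$$
The two sides agree up to $O(\log^2 d)$ when $b=1$ or $r\ge d$. For $b=1$, full rank and fixed $\sigma$, the requirement is close to the $d(d+1)/2$ observations that determine $x_\star\otimes x_\star$ by linear algebra.

We write $B$ for the closed Euclidean unit ball, $\gamma$ for the standard Gaussian measure, and $h_W(p)=\sup_{x\in W}\langle p,x\rangle$ for the support function of $W$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.1 Statistical and computational assumptions

For the general result, we choose coordinates in which the initial guess is the origin and its error is at most $2\sqrt d$. Let $F$ be one batch, and let $z,z'\sim\gamma$ be independent of each other and of $F$. Let $\mathcal N(x)$ be the span of the gradients at $x$ of the $b$ components of $F$. This is the normal space of the level set of $F$ through $x$. Its orthogonal projector is $\Pi_x$.

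The assumptions involve parameters $L,H\ge1$, $\varepsilon\in(0,1]$ and $\tau\ge e^{-L}$. For $E\subseteq\mathbb R^d$ we write
$$E^+=E+\sqrt L\,B.$$

**Isotropy:** The normal space has no preferred direction. We assume that $\dim\mathcal N(z)=b$ almost surely and that
$$\mathbb P\left(\|\Pi_xv\|>\sqrt{L/d}\,\|v\|\right)\le\tau\qquad\text{for all }v\in\mathbb R^d,\ \|x\|\le2\sqrt d. \tag{5}$$

**Curvature:** The normal spaces at two independent points are rarely close. We assume that, with probability at least $1-e^{-H}$ over $(F,z,z')$,
$$\|v-v'\|\ge\varepsilon \tag{6}$$
for all $x\in\{z\}^+$, $x'\in\{z'\}^+$ and all unit vectors $v\in\mathcal N(x)$, $v'\in\mathcal N(x')$.

**Resolution:** One batch reveals little about the ground truth at scales above $\sqrt L$. We assume that every measurable family of sets $E(F,Y)\subseteq\mathbb R^d$ satisfies
$$\mathbb P\big(z\in E(F,F(z))\big)\le\tau+e^{L}\sup_{Y\in\mathbb R^b}\mathbb E_F\,\gamma\big(E(F,Y)^+\big). \tag{7}$$
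In our application $L$ is of order $b\log d$, while $H$ can be of order $d$.

**Computational assumptions:** A *loss* is a measurable map $\ell(x;F,Y)\in(-\infty,+\infty]$ that is convex and lower semicontinuous in $x$. We identify a batch with the random parameters that describe it, so the loss may read those parameters. It may also depend on $n$, the initial guess, its accuracy, and the law of the model. It need not be efficiently computable. The restriction is that the same loss is applied to each batch and sees only that batch. Measurability is understood in the universal sense.

## 2 The estimators and the main results

The loss in (2) has a corner along the level set $\{f_i=y_i\}$. These corners make exact recovery possible, because their subdifferentials absorb the error in the anchor.

Our argument shows that corners along curved level sets are costly for any convex loss. A corner forces each subgradient either to point away from the initial guess or to be much longer than the corner is wide. At a minimizer the outward components sum to zero, so the subgradients must be long on average. Narrow corners cannot cancel the sum of these long independent vectors unless there are many batches.

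The following theorem is deduced from Proposition 1 and Lemma 1, which are stated after it.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that the assumptions of Section 1.1 hold, that $\varepsilon^2H\ge CL$ and $N^2\tau\le10^{-4}$, and that*
$$N\le c\,\frac{\varepsilon^2H}{L^2}\,d.$$
*Then for every loss there is an $x_\star$ with $\|x_\star\|\le2\sqrt d$ at which (3) is exact with probability less than $0.99$.*

*Proof.* Take $x_\star=z$ and write $\ell_k=\ell(\cdot;F_k,Y_k)$. For each $k$, apply Proposition 1(a) to $\ell_k$. Apply Proposition 1(b) to the closure of its domain and to its set of minimizers. The exceptional events have total probability at most $15N\tau$. Suppose that none occurs, that $\|z\|\le2\sqrt d$, and that (3) is exact.

Each $\ell_k$ is finite at $z$, and hence near $z$ by part (b). Its subdifferential $K_k$ at $z$ is therefore compact and nonempty. By optimality, there are $p_k\in K_k$ with $\sum_kp_k=0$. Let $g_k$ be the shortest element of $K_k$, let $\kappa_k=\operatorname{diam}K_k$, and let $\Pi_k$ project onto the normal space of batch $k$ at $z$. Part (a) gives
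$$\sum_kg_k=\sum_k(g_k-p_k)\in\sum_k\kappa_k\Pi_kB.$$
Next, sum (8) at the points $p_k$. The inner products with $z$ cancel, leaving
$$\frac\mu8\sum_k\kappa_k\le4\sqrt L\sum_k(\|g_k\|+\kappa_k).$$
Since $\mu\ge64\sqrt L$, this implies
$$\sum_k\|g_k\|\ge\frac{\mu}{64\sqrt L}\sum_k\kappa_k.$$
The left side is positive. Otherwise $z$ would minimize every $\ell_k$. By part (b), so would all nearby points, contradicting uniqueness.

For suitable $c$ and $C$, the hypotheses give $\mu/(64\sqrt L)>30\sqrt{1+NL/d}$. Thus the event of Lemma 1 occurs, with $\eta=\sqrt{L/d}$. By (5), that lemma applies conditionally on $z$. Since $\mathbb P(\|z\|\le2\sqrt d)\ge3/4$, we obtain
$$\mathbb P\big(\text{exact}\ \big|\ \|z\|\le2\sqrt d\big)\le0.98+N^2\tau+20N\tau<0.99.$$
Some value of $z$ therefore has the claimed property. ∎

The main step is the following bound on the corners of an arbitrary convex loss. It requires no normalization or moment condition on the loss.

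**Proposition 1.** *There are absolute constants $c_1,C>0$ with the following property. If the assumptions of Section 1.1 hold and $\varepsilon^2H\ge CL$, then $\mu=c_1\varepsilon\sqrt H$ is at least $64\sqrt L$, and the following statements hold.*

*(a) Fix a loss. Outside an event of probability at most $5\tau$, if $\|z\|\le2\sqrt d$ and $\ell(\cdot;F,F(z))$ is finite near $z$, then its subdifferential $K$ at $z$ satisfies $K-K\subseteq\mathcal N(z)$ and*
$$\frac\mu8\operatorname{diam}K\le\langle p,z\rangle+4\sqrt L\,\|p\|\qquad\text{for every }p\in K. \tag{8}$$

*(b) Fix a measurable family of closed convex sets $D(F,Y)$. Outside an event of probability at most $5\tau$, if $\|z\|\le2\sqrt d$ and $z\in D(F,F(z))$, then $z$ is an interior point of this set.*

Part (b) says that a convex constraint built from one batch is almost never active at the ground truth.

The second ingredient concerns independent random vectors and does not involve the observation model.

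**Lemma 1.** *Let $(g_k,\kappa_k,\Pi_k)$, $k=1,\dots,N$, be i.i.d., where $g_k\in\mathbb R^d$, $\kappa_k\ge0$, and $\Pi_k$ is an orthogonal projector. Suppose that $\mathbb P(\|\Pi_1v\|>\eta\|v\|)\le\tau$ for every $v$. Then the event*
$$\sum_kg_k\in\sum_k\kappa_k\Pi_kB\qquad\text{and}\qquad\sum_k\|g_k\|>30\sqrt{1+N\eta^2}\,\sum_k\kappa_k \tag{9}$$
*has probability at most $0.98+N^2\tau$.*

Both statements are proved in Section 3.

### 2.1 Related work

Anchored convex programs in the natural parameter space were introduced for phase retrieval in [3, 10]. They were extended to convex observation functions in [4], to DC functions in [1], and to low-rank matrices in [2]. With an anchor fixed in advance, their noiseless versions are instances of (3). Dhifallah, Thrampoulidis and Lu [9] found the exact threshold of the phase retrieval program, which gives a converse for that particular loss. The guarantee of Bahmani and Lee [2] asks for an initial error that decreases as the inverse square root of the rank of the signal. Theorem 2 shows that a similar dependence on the rank of the measurements is unavoidable, up to a logarithm.

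Lower bounds for whole classes of convex estimators are known in linear regression. Celentano and Montanari [6] treat convex penalties. The closest result to ours is due to Compton and Schramm [8, Theorem 4.6]. They show that a convex loss of the residuals cannot give exact recovery when only $m\ll\sqrt{nd}$ of the labels are noiseless. As in Lemma 1, the obstacle is that the corners must absorb the fluctuations of the gradient. In their model those fluctuations come from noise. Here there is no noise, the loss is any convex function of $d$ variables, and Proposition 1 shows that convexity itself forces the fluctuations. We know of no earlier superlinear lower bound for this class in noiseless nonlinear regression.

Charisopoulos et al. [7] show that, under restricted isometry conditions, the unsquared residual norm is sharp and becomes convex after a quadratic is added. Local methods then solve Gaussian quadratic systems from $O(d)$ observations and a small constant initial error. Our estimator for large batches uses this convexification. The difference between convexifying quadratic terms separately and jointly also appears in the matrix cube theorem of Ben-Tal and Nemirovski [5], where it is at most of the order of the square root of the rank. That theorem concerns one semidefinite relaxation and gives no bound on sample size.

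## 3 Main proofs

We use three classical inequalities. The first two can be found in [12].

- **Gaussian isoperimetry.** If $\gamma(E)\ge\Phi(a)$, then $\gamma(E+tB)\ge\Phi(a+t)$ for $t\geq 0$. Here $\Phi$ is the normal distribution function.
- **Sudakov's inequality.** A bounded set $T$ can be covered by at most $\exp\big(C(\mathbb E\,h_T(z))^2/t^2\big)$ balls of radius $t$.
- **The Khintchine–Kahane inequality** [11]. If $R$ is the norm of a Rademacher sum in a normed space, then $\mathbb ER^2\le2(\mathbb ER)^2$.

### 3.1 A geometric proof of Proposition 1

*Proof of Proposition 1.* The constant $c_1$ is chosen in Step 3. We then take $C$ large enough that $\mu\ge64\sqrt L$ and $H\ge8L$.

*Step 1: corners are normal to the level set.* Fix $F$. On the open set where its derivative has rank $b$, each level set $\{F=Y\}$ is a $C^1$ manifold with normal spaces $\mathcal N(x)$. The function $\ell(\cdot;F,Y)$ is locally Lipschitz in the interior of its domain. By Rademacher's theorem, its restriction to the manifold is differentiable at almost every point of the manifold in that interior.

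At such a point $x$, every subgradient $p$ has the same tangential component, because $\ell(\cdot;F,Y)-\langle p,\cdot\rangle$ is minimized at $x$. The coarea formula now shows that, almost surely, $K-K\subseteq\mathcal N(z)$ whenever the loss is finite near $z$.

*Step 2: the sublevel set through $z$ is large.* For fixed $(F,Y)$, define
$$\Omega_t=\{x:\ell(x;F,Y)\le t\},\qquad t_0=\inf\{t\in\mathbb R:\gamma(\Omega_t^+)>e^{-2L}\}.$$
The loss is bounded below on bounded sets, so $t_0>-\infty$. Let
$$E_1(F,Y)=\{x:\ell(x;F,Y)<t_0\}.$$
This is the increasing union of the sets $\Omega_t$ with $t<t_0$. Hence $\gamma(E_1^+)\le e^{-2L}$, and (7) gives
$$\mathbb P\big(z\in E_1(F,F(z))\big)\le\tau+e^{-L}\le2\tau. \tag{10}$$

Suppose that $t_0<\infty$. Since the sets $\Omega_t$ are closed and $B$ is compact, $\Omega_{t_0}^+=\bigcap_{t>t_0}\Omega_t^+$. Therefore
$$\gamma(\Omega_{t_0}^+)\ge e^{-2L}\ge\Phi(-2\sqrt L).$$
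By isoperimetry, the closed convex set $\widetilde\Omega=\Omega_{t_0}+4\sqrt L\,B$ has measure at least $\Phi(\sqrt L)>3/4$. The symmetric convex set
$$W(F,Y)=\widetilde\Omega\cap(-\widetilde\Omega)$$
thus has measure at least $1/2$. If $t_0=\infty$, put $W=\mathbb R^d$.

Now let $Y=F(z)$, and suppose that $z\notin E_1$ and that the loss is finite at $z$. Then $t_0\le\ell(z;F,Y)<\infty$. Every subgradient $p$ at $z$ satisfies $\langle p,x-z\rangle\le0$ for $x\in\Omega_{t_0}$. Consequently
$$h_W(p)\le\langle p,z\rangle+4\sqrt L\,\|p\|. \tag{11}$$

*Step 3: $W$ is wide in the normal directions at $z$.* Again fix $(F,Y)$, and let $W^\circ=\{p:h_W(p)\le1\}$. For $p\in W^\circ$, the slab $\{|\langle p,\cdot\rangle|\le1\}$ has measure at least $1/2$, so $\|p\|\le2$. The function $h_{W^\circ}$ is therefore $2$-Lipschitz. It is at most $1$ on $W$, so Gaussian concentration bounds its Gaussian mean by an absolute constant.

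By Sudakov's inequality, $\mu W^\circ$ can be covered by at most $\exp(C\mu^2/\varepsilon^2)$ balls of radius $\varepsilon/3$. Choose $c_1$ so that this number is at most $e^{H/4}$. Define
$$E_2(F,Y)=\{x:\mathcal N(x)\text{ contains a unit vector }v\text{ with }h_W(v)\le\mu\}.$$
Let $E_{2,j}$ be the set of $x$ for which $\mathcal N(x)$ contains a unit vector in the $j$th covering ball. Then $E_2\subseteq\bigcup_jE_{2,j}$.

Let $\pi(F)$ be the conditional probability, given $F$, that (6) fails. If two independent Gaussian points both lie in $E_{2,j}^+$, then (6) fails for that pair. Hence $\gamma(E_{2,j}^+)^2\le\pi(F)$. For every $Y$ it follows that
$$\mathbb E_F\,\gamma(E_2^+)\le e^{H/4}\,\mathbb E\sqrt{\pi(F)}\le e^{-H/4}\le e^{-2L}.$$
A second use of (7) gives
$$\mathbb P\big(z\in E_2(F,F(z))\big)\le2\tau. \tag{12}$$

*Step 4: conclusion.* Apply (5) conditionally on $z$, with $x=v=z$. Outside an event of probability $\tau$, the bound $\|z\|\le2\sqrt d$ implies $\|\Pi_zz\|\le2\sqrt L$. Exclude this event and those in (10) and (12).

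For $p,p'\in K$, Step 1 gives $p-p'\in\mathcal N(z)$. Using $z\notin E_2$, the symmetry of $W$, and (11), we get
$$\begin{aligned}
\mu\|p-p'\|&\le h_W(p-p')\le h_W(p)+h_W(p')\\
&\le\langle p+p',z\rangle+4\sqrt L\,(\|p\|+\|p'\|)\\
&\le2\langle p,z\rangle+8\sqrt L\,\|p\|+6\sqrt L\,\|p-p'\|.
\end{aligned}$$
The last line uses $|\langle p-p',z\rangle|\le\|\Pi_zz\|\,\|p-p'\|$. Given $p$, choose $p'$ with $\|p-p'\|\ge\frac12\operatorname{diam}K$. Since $6\sqrt L\le\mu/2$, we obtain (8).

For part (b), apply part (a) to the loss $\operatorname{dist}(\cdot,D(F,Y))$, taken to be zero if the set is empty. At $z\in D$, its subdifferential is the intersection of $B$ with the normal cone of $D$. Taking $p=0$ in (8) shows that this cone is $\{0\}$. Hence $z$ is an interior point. ∎

### 3.2 Proof of Lemma 1

*Proof of Lemma 1.* Let $1-\delta$ be the probability of (9). Take an independent copy $(g_k',\kappa_k',\Pi_k')_{k\le N}$ of the sample, and put
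$$X_k=g_k-g_k',\qquad\bar\kappa=\sum_k(\kappa_k+\kappa_k'),\qquad Z=\sum_k(\kappa_k\Pi_kB+\kappa_k'\Pi_k'B).$$
We bound $\sum_k\|X_k\|$ from above and from below.

*Upper bound.* Let $s_k$ be independent Rademacher signs. Exchanging the $k$th triples of the two samples whenever $s_k=-1$ preserves their joint law and the set $Z$. If both resulting samples satisfy (9), then $\sum_ks_kX_k\in Z$. Thus
$$\mathbb P\Big(\sum_ks_kX_k\notin Z\Big)\le2\delta.$$
By Markov's inequality, with probability at least $1-16\delta$ the samples satisfy
$$\mathbb P_s\Big(\sum_ks_kX_k\notin Z\Big)<\frac18. \tag{13}$$

Fix such samples. Each $X_k$ lies in the span of $Z$. Otherwise, flipping $s_k$ would show that the probability in (13) is at least $1/2$. Let $R$ be the norm of $\sum_ks_kX_k$ in this span, taking $Z$ as the unit ball. The Paley–Zygmund and Khintchine–Kahane inequalities give $\mathbb P_s(R\ge\frac12\mathbb E_sR)\ge1/8$. So (13) implies $\mathbb E_sR\le2$ and $\mathbb E_sR^2\le8$.

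Let $v_k=X_k/\|X_k\|$, with $v_k=0$ if $X_k=0$. The Cauchy–Schwarz and Minkowski inequalities give
$$\begin{aligned}
\sum_k\|X_k\|&=\mathbb E_s\Big\langle\sum_ks_kX_k,\ \sum_ks_kv_k\Big\rangle\le\mathbb E_s\Big[R\,h_Z\Big(\sum_ks_kv_k\Big)\Big]\\
&\le\sqrt8\,\sum_l\bigg[\kappa_l\Big(\sum_k\|\Pi_lv_k\|^2\Big)^{1/2}+\kappa_l'\Big(\sum_k\|\Pi_l'v_k\|^2\Big)^{1/2}\bigg].
\end{aligned}$$
For $k\ne l$, the vector $v_k$ is independent of $\Pi_l$ and $\Pi_l'$. With probability at least $1-2N^2\tau$, all these projections have norm at most $\eta$. Therefore
$$\mathbb P\Big(\sum_k\|X_k\|>3\bar\kappa\sqrt{1+N\eta^2}\Big)\le16\delta+2N^2\tau. \tag{14}$$

*Lower bound.* With probability at least $1-2\delta$, both samples satisfy (9). Fix such samples, let $G=\sum_k(\|g_k\|+\|g_k'\|)$, and let $\pi$ be a uniform random permutation. By Jensen's inequality,
$$\mathbb E_\pi\sum_k\|g_k-g'_{\pi(k)}\|\ge\sum_k\|g_k\|-\Big\|\sum_kg_k'\Big\|\ge\sum_k\|g_k\|-\sum_k\kappa_k'.$$
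The same bound holds with the samples interchanged. The expectation is therefore at least $(G-\bar\kappa)/2\ge0.4\,G$. The sum never exceeds $G$, so it is at least $G/10$ with probability at least $1/3$ over $\pi$.

By (9), we have $G/10>3\bar\kappa\sqrt{1+N\eta^2}$. Permuting the second sample preserves the joint law, so the probability in (14) is at least $(1-2\delta)/3$. Combining the two bounds gives $1\le50\delta+6N^2\tau$, which proves the lemma. ∎

## 4 Application to quadratic and bilinear regression

For a positive integer $r$, let
$$A=\frac1{\sqrt r}\sum_{l=1}^ra_l^{(1)}\otimes a_l^{(2)},$$
where the factors are independent standard normal vectors in $\mathbb R^d$. For $r=\infty$, let $A$ have independent standard normal entries. The case $r=1$ gives the measurement matrices of [1]. We observe (1) with
$$f_i(x)=\langle x,A_ix\rangle, \tag{15}$$
where the $A_i$ are independent copies of $A$. The bilinear version is treated in Section 4.4.

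The estimator knows a unit vector $x_0$ and a number $\sigma\in(0,1/8]$ such that $\|x_\star-x_0\|\le\sigma$. This also removes the sign ambiguity. We assume $d\ge2$ and $1\le b\le d$, and write
$$\bar r=\min\{r,d\},\qquad S_i=A_i+A_i^{\mathsf T},\qquad S_\beta=\sum_{j=1}^b\beta_jS_j\quad(\beta\in\mathbb R^b).$$
Then $\nabla f_i(x)=S_ix$, and the normal space of the first batch at $x$ is $\{S_\beta x:\beta\in\mathbb R^b\}$.

### 4.1 Quantifying $L$, $H$, $\varepsilon$ and $\tau$

We pass to the coordinates of Section 1.1 through
$$x(z)=x_0+\frac{\sigma}{2\sqrt d}\,z.$$
This map takes $2\sqrt d\,B$ onto $x_0+\sigma B$ and leaves normal spaces unchanged.

**Lemma 2.** *There are absolute constants $c,C_1,C_2>0$ such that, if*
$$\sigma^2\bar r\ge C_2\,b\log d, \tag{16}$$
*then the model (15) satisfies the assumptions of Section 1.1 with*
$$L=C_1b\log d,\qquad H=c\,\bar r,\qquad\varepsilon=c\,\sigma,\qquad\tau=d^{-8}.$$

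*Proof.* We choose $C_1$ large, and then $C_2$ large compared with $C_1$. By (16), $d$ is large, $L/\bar r$ is small, and $\sigma\ge d^{-1/2}$. Moreover, every term of the form $Ce^{-c\bar r}$ below is at most $d^{-10}$. We use Lemmas 3 and 4 of the appendix.

*Isotropy.* Fix $x\ne0$. By Lemma 3(b), the projections of the vectors $S_jx$ onto $x^\perp$ are independent, rotation invariant and almost surely nonzero. Any $d-1$ of them are therefore almost surely linearly independent. This gives the rank condition.

Let $x\in x_0+\sigma B$ and $\|v\|=1$. By Lemma 3(a), with probability at least $1-4bd^{-10}$ we have $|\langle S_jx,v\rangle|\le C\sqrt{\log d}$ for all $j\le b$. Combining this with Lemma 4(a), we get
$$\sup_{\beta\ne0}\frac{\langle S_\beta x,v\rangle}{\|S_\beta x\|}\le C\sqrt{\frac{b\log d}{d}}\le\sqrt{\frac Ld}$$
with probability at least $1-\tau$. This is (5).

*Curvature.* Put $x=x(z)$ and $x'=x(z')$. With probability at least $1-Ce^{-cd}$, both points lie in $x_0+\sigma B$, and each is at distance at least $\sigma/4$ from the line spanned by the other. To check the distance bound, condition on $x'$. The projection of $x$ onto $x'^\perp$ is a shifted Gaussian vector with coordinate variance $\sigma^2/(4d)$. By Anderson's inequality, its norm is below $\sigma/4$ with probability at most $\mathbb P(\chi^2_{d-1}<d/4)$.

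Fix such $x,x'$. For $\beta,\beta'\in\mathbb R^b$, write $M=\max\{\|\beta\|,\|\beta'\|\}$. We have
$$\|\beta_jx-\beta_j'x'\|\ge\frac\sigma4\max\{|\beta_j|,|\beta_j'|\}.$$
Lemma 4(a), with $V=\operatorname{span}\{x,x'\}$, therefore gives
$$\|S_\beta x-S_{\beta'}x'\|\ge\frac{\sigma\sqrt d}{8}M\qquad\text{for all }\beta,\beta'.$$
Moving $z$ by at most $\sqrt L$ moves $x$ by at most $\frac\sigma2\sqrt{L/d}$. By Lemma 4(c), this changes $S_\beta x$ by at most
$$C\sigma\sqrt{dL/\bar r}\,M\le\frac{\sigma\sqrt d}{32}M.$$
The same holds for $z'$. Using also Lemma 4(b), the moved points $\tilde x,\tilde x'$ satisfy
$$\|S_\beta\tilde x-S_{\beta'}\tilde x'\|\ge\frac{\sigma\sqrt d}{16}M,\qquad\|S_\beta\tilde x\|\le C\sqrt d\,M.$$
Unit normals at these points are thus at distance at least $c\sigma$. The total failure probability is at most $e^{-c\bar r}$, which proves (6).

*Resolution.* Regard $F$ as a function of $z$. Fix a $b$-dimensional subspace $U\subseteq x_0^\perp$ and write $z=u+w$, with $u\in U$ and $w\in U^\perp$. Let $J(z)$ be the determinant of the derivative of $F$ along $U$. We claim that the event
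$$\|u\|\le\sqrt L/2,\qquad\|F(z)\|_\infty\le d,\qquad|J(z)|\ge d^{-12b} \tag{17}$$
has probability at least $1-\tau$.

The first condition fails with probability at most $d^{-10}$, and so does $\|z\|\le2\sqrt d$. Fix $z$ with $\|z\|\le2\sqrt d$, and put $x=x(z)$. By Lemma 3(a), the second condition fails with probability at most $4bd^{-10}$.

For the third, $|J|$ is the product of the distances of each row of the derivative from the span of the preceding rows. The $j$th distance is at least $\frac{\sigma}{2\sqrt d}|\langle e,S_jx\rangle|$, where $e\in U$ is a unit vector orthogonal to the preceding rows and independent of $S_j$. We have $|\langle e,x\rangle|\le1/8$ and $\|x\|\ge7/8$. By Lemma 3(b), outside an event of probability $Ce^{-cr}$, the variable $\langle e,S_jx\rangle$ is conditionally Gaussian with variance at least $1/2$. Hence its absolute value is below $d^{-10}$ with probability at most $Cd^{-10}$. Since $\sigma/(2\sqrt d)\ge d^{-2}$, a union bound proves the claim.

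Now fix $F$ and $w$. The equation $F(u+w)=Y$ is a system of $b$ quadratic equations in $b$ unknowns. By Bézout's theorem, it has at most $2^b$ solutions with $J\ne0$. Let $I(w,Y)$ be the indicator that $u+w\in E(F,Y)$ for some $u\in U$ with $\|u\|\le\sqrt L/2$. The density of $u$ is at most $1$, so the area formula gives
$$\mathbb P_u\big(z\in E(F,F(z))\text{ and (17) holds}\big)\le(2d^{12})^b\int_{[-d,d]^b}I(w,Y)\,dY.$$
If $I(w,Y)=1$, then $u'+w\in E(F,Y)^+$ for every $u'\in U$ with $\|u'\|\le\sqrt L/2$. These $u'$ have Gaussian measure at least $1/2$. Thus
$$\mathbb E_wI(w,Y)\le2\gamma(E(F,Y)^+).$$
Averaging over $w$ and $F$ proves (7), because $2(4d^{13})^b\le e^L$. ∎

### 4.2 Sample complexity

Let $n_\star$ be the least $n$ for which some convex M-estimator with batch size $b$ is exact with probability at least $0.99$ at every $x_\star\in x_0+\sigma B$.

**Theorem 2 (quadratic regression).** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $1\le r\le\infty$, $1\le b\le d$ and $0<\sigma\le1/8$,*
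$$c\,d\left(1+\frac{\sigma^2\min\{r,d\}}{b\log^2d}\right)\le n_\star\le C\,d\left(1+\sigma^2\min\Big\{r,\frac db\Big\}\right).$$

*Proof.* The upper bound is Proposition 2 below.

We first show that $n_\star\ge d$. If $n<d$, the rank argument in the proof of Lemma 2, which does not use (16), shows that $x\mapsto(f_i(x))_{i\le n}$ is almost surely a submersion at almost every $x$. The set of ground truths at which an estimator is exact meets each level set in at most one point. By the coarea formula, this set has measure zero. Exactness therefore has probability zero at almost every $x_\star$.

If (16) fails, the claimed lower bound follows from $n_\star\ge d$ after decreasing $c$. Suppose that (16) holds, with $C_2$ enlarged so that the parameters of Lemma 2 satisfy the condition $\varepsilon^2H\ge CL$ of Theorem 1. If
$$N\le c\,\frac{\sigma^2\bar r\,d}{b^2\log^2d}$$
with $c$ small enough, then $N\le d^2$ and $N^2\tau\le d^{-4}\le10^{-4}$. Theorem 1 excludes every such $N$. Multiplying by $b$ completes the proof. ∎

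The following cases of Theorem 2 are tight up to $O(\log^2d)$.

| Rank parameter | Batch size | Order of $n_\star$ |
|---|---|---|
| $r\le d$ | $1$ | $d+\sigma^2rd$ |
| $r\ge d$ | $1$ | $d+\sigma^2d^2$ |
| $r\ge d$ | $b$ | $d+\sigma^2d^2/b$ |

In particular, recovery from $O(d)$ full-rank equations with $b=1$ requires an initial error of $O(d^{-1/2}\log d)$. With a fixed initial error, it requires batches of size $\Omega(d/\log^2d)$.

The theorem also limits the oracle of [1]. The moment estimates in Section 4.3 show that (15) is well conditioned in the sense of that paper. Hence [1, Theorem 1] gives exact recovery from $O(d)$ observations once its oracle condition holds. Now let $r\ge d$ and $Cd\le n\le c\sigma^2d^2/\log^2d$. Whichever DC decomposition is used, no anchor that is an empirical average can satisfy that condition with probability $0.999$ at every $x_\star\in x_0+\sigma B$.

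The lower bound concerns exact recovery with a constant failure probability. It excludes error bounds that vanish with the noise, but it does not bound the size of the error from below. We do not know whether the factor $\log^2d$ can be removed. When $b>1$ and $r<d$, the gap in Theorem 2 can be larger than this factor.

### 4.3 A matching estimator

We convexify the absolute residuals of each batch and then cancel the resulting bias with a linear term estimated from the same batch. The linear term uses the cubic
$$\Psi(x)=\langle x_0,x\rangle\|x\|^2,\qquad\nabla\Psi(x)=\|x\|^2x_0+2\langle x_0,x\rangle x.$$
Its gradient is linear in $x\otimes x$, so one observation gives an unbiased estimate of $\nabla\Psi(x_\star)$. Moreover, on $x_0+\frac16B$,
$$\nabla^2\Psi(x)=2\langle x_0,x\rangle I+2(x_0\otimes x+x\otimes x_0)\succeq\big(4\langle x_0,x\rangle-2\|x\|\big)I\succeq I. \tag{18}$$

For a batch indexed by $j=1,\dots,b$, define
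$$Q=\begin{cases}\dfrac1{b\sqrt r}\displaystyle\sum_{j=1}^b\sum_{l=1}^r\big(a_{jl}^{(1)}\otimes a_{jl}^{(1)}+a_{jl}^{(2)}\otimes a_{jl}^{(2)}\big),&r\le d/b,\\[3mm]\dfrac1b\displaystyle\max_{s\in\{\pm1\}^b}\|S_s\|_{\mathrm{op}}\,I,&r>d/b.\end{cases}$$
In both cases $Q+b^{-1}S_s\succeq0$ for every sign vector $s$, and $\mathbb EQ=\rho I$ for some $\rho>0$. Put
$$m=3x_0+\frac1b\sum_{j=1}^b\big(y_j-f_j(x_0)\big)\big(S_j+\operatorname{tr}(A_j)I\big)x_0.$$
The loss is
$$\ell(x)=\frac1b\sum_{j=1}^b|f_j(x)-y_j|+\frac12\big\langle x-x_0,(Q-\rho I)(x-x_0)\big\rangle+\rho\big(\Psi(x)-\langle m,x\rangle\big) \tag{19}$$
on $x_0+\frac16B$, and $+\infty$ elsewhere. On that ball it is a maximum, over $s$, of functions with Hessian
$$b^{-1}S_s+Q+\rho(\nabla^2\Psi-I).$$
It is therefore convex by (18). For $b=1$, the resulting program is (2) restricted to the ball, with a particular decomposition and anchor. For large $b$ we make no claim about the cost of computing $Q$.

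**Proposition 2.** *If $n\ge Cd(1+\sigma^2\min\{r,d/b\})$, then at every $x_\star\in x_0+\sigma B$ the estimator with loss (19) is exact with probability at least $0.99$.*

*Proof.* The point $x_\star$ is interior to the domain. The derivative of the objective at $x_\star$ in a unit direction $v$ is
$$\frac1n\sum_{i=1}^n|\langle S_ix_\star,v\rangle|+\langle\xi,v\rangle, \tag{20}$$
where
$$\xi=\frac1N\sum_{k=1}^N\Big[(Q_k-\rho I)(x_\star-x_0)+\rho\big(\nabla\Psi(x_\star)-m_k\big)\Big].$$
It suffices to show that (20) is positive for every $v$.

The entries of $A$ are orthonormal in $L^2$. Each linear functional of $A$ is a polynomial of degree at most two in Gaussian variables. By hypercontractivity, its $L^1$, $L^2$ and $L^4$ norms agree up to absolute constants. Since
$$\mathbb E\langle S_ix_\star,v\rangle^2=2\|x_\star\|^2+2\langle x_\star,v\rangle^2\ge1,$$
we have $\mathbb E|\langle S_ix_\star,v\rangle|\ge c$. Also $\mathbb E\|S_ix_\star\|^2\le Cd$. Symmetrization and contraction [12] bound the expected supremum over $v$ of the deviation of the first term in (20) by $C\sqrt{d/n}$. With probability at least $0.995$, that term is thus at least $c/2$ for all unit $v$.

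To bound $\xi$, put $\Delta=x_\star\otimes x_\star-x_0\otimes x_0$. Then $y_j-f_j(x_0)=\langle A_j,\Delta\rangle$ and $\|\Delta\|_{\mathrm F}\le3\sigma$. Orthonormality of the entries gives
$$\mathbb Em=3x_0+\big(2\Delta+\operatorname{tr}(\Delta)I\big)x_0=\nabla\Psi(x_\star).$$
We have $\mathbb E\|S_jx_0\|^2=2d+2$ and $\mathbb E(\operatorname{tr}A_j)^2=d$. Applying the Cauchy–Schwarz inequality and the moment equivalence in each coordinate yields
$$\mathbb E\|m-\nabla\Psi(x_\star)\|^2\le C\sigma^2d/b.$$

If $r\le d/b$, then $\rho=2\sqrt r$ and $\mathbb E\|(Q-\rho I)v\|^2=2(d+1)/b$ for unit $v$. If $r>d/b$, apply Lemma 3(a) with a union bound over the sign vectors and two $\frac14$-nets of the sphere. Integrating the tail gives
$$\big(\mathbb E\|Q\|_{\mathrm{op}}^2\big)^{1/2}\le\frac Cb\Big(\sqrt{bd}+\frac d{\sqrt r}\Big)\le C\sqrt{d/b}.$$
In both cases, $\rho^2\le C\min\{r,d/b\}$ and $\mathbb E\|(Q-\rho I)v\|^2\le Cd/b$.

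The summands of $\xi$ are independent and centered, so
$$\mathbb E\|\xi\|^2\le\frac{C\sigma^2d\,\min\{r,d/b\}}{n}.$$
By Markov's inequality, $\|\xi\|<c/2$ with probability at least $0.995$. On the two events, (20) is positive for every $v$. ∎

### 4.4 Bilinear regression

Consider the observations $y_i=\langle x_\star^{(1)},A_ix_\star^{(2)}\rangle$ with the same matrices. The pair is determined only up to reciprocal scaling. We ask for the *balanced* representative, whose two components have equal norm.

**Corollary 1.** *Let $x_0^{(1)},x_0^{(2)}$ be unit vectors. Suppose that a convex M-estimator on $\mathbb R^{2d}$ with batch size $b$ is exact with probability at least $0.99$ at every balanced pair with $\|x_\star^{(k)}-x_0^{(k)}\|\le\sigma$ for $k=1,2$. Then its sample size obeys the lower bound of Theorem 2.*

*Proof.* The law of $A$ is invariant under rotation of either factor, so we may assume that $x_0^{(1)}=x_0^{(2)}=x_0$. Every pair $(x_\star,x_\star)$ is balanced and produces the observations (15). Restricting the loss to the subspace $\{(x,x)\}$ gives a convex M-estimator for (15), which is exact whenever the original one is. ∎

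The corollary does not cover programs that return a data-dependent rescaling of the pair, as [1, Theorem 2] allows. The quadratic model of Theorem 2 has no such ambiguity.

## Appendix A: Technical lemmas

We use the notation of Section 4. The standard facts on Bernstein's inequality, nets and Gaussian matrices can be found in [13].

**Lemma 3.** *(a) For unit vectors $u,v$, a vector $\beta\in\mathbb R^b$ and $t\ge0$, with probability at least $1-4e^{-t}$,*
$$|\langle u,S_\beta v\rangle|\le C\big(\|\beta\|\sqrt t+\|\beta\|_\infty\,t/\sqrt r\big).$$

*(b) Let $V$ be a fixed subspace of dimension one or two, let $P$ project onto $V^\perp$, and let $S=A+A^{\mathsf T}$. There is a sigma-field that determines $\langle u,Sv\rangle$ for all $u,v\in V$ and has the following property. Conditionally on it, the coordinates of $PSx$ in an orthonormal basis of $V^\perp$ are i.i.d. centered Gaussian linear forms in $x\in V$. Their variance $\omega^2(x)$ is almost surely positive for each $x\ne0$. With probability at least $1-Ce^{-cr}$,*
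$$\|x\|^2\le\omega^2(x)\le3\|x\|^2\qquad\text{for all }x\in V.$$

*Proof.* For finite $r$ and $\lambda^2\le r/2$,
$$\mathbb Ee^{\lambda\langle u,Av\rangle}=(1-\lambda^2/r)^{-r/2}\le e^{\lambda^2}.$$
For $r=\infty$, the bound $e^{\lambda^2}$ holds for all $\lambda$. Bernstein's inequality, applied separately to $\sum_j\beta_j\langle u,A_jv\rangle$ and $\sum_j\beta_j\langle v,A_ju\rangle$, proves (a).

For (b) with finite $r$, condition on the components of all the factors in $V$. Their components in $V^\perp$ remain independent and standard normal, and
$$PSx=\frac1{\sqrt r}\sum_{l=1}^r\Big(\langle a_l^{(2)},x\rangle Pa_l^{(1)}+\langle a_l^{(1)},x\rangle Pa_l^{(2)}\Big).$$
Thus $\omega^2(x)=r^{-1}\sum_l(\langle a_l^{(1)},x\rangle^2+\langle a_l^{(2)},x\rangle^2)$. This is twice the sample covariance form of $2r$ standard normal vectors in $V$, which gives the stated concentration. For $r=\infty$, condition on the compression of $A$ to $V$. Then $\omega^2(x)=2\|x\|^2$. ∎

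**Lemma 4.** *Suppose that $\bar r\ge Cb\log d$ with $C$ large enough. Fix a subspace $V$ of dimension one or two and a vector $x$. Each of the following holds with probability at least $1-e^{-c\bar r}$.*

*(a) $\big\|\sum_jS_jx_j\big\|\ge\frac12\sqrt d\,\big(\sum_j\|x_j\|^2\big)^{1/2}$ for all $x_1,\dots,x_b\in V$.*

*(b) $\|S_\beta x\|\le C\sqrt d\,\|\beta\|\,\|x\|$ for all $\beta$.*

*(c) $\|S_\beta\|_{\mathrm{op}}\le Cd\,\|\beta\|/\sqrt{\bar r}$ for all $\beta$.*

*Proof.* Apply Lemma 3(b) to each $S_j$. Outside an event of probability $Cbe^{-cr}$, the map $(x_j)_j\mapsto P\sum_jS_jx_j$ is conditionally a standard Gaussian matrix multiplied by a matrix with singular values in $[1,\sqrt3]$. The Gaussian matrix has between $d-2$ and $d$ rows and at most $2b$ columns. Its singular values lie in $[\sqrt d/2,\,2\sqrt d]$ with probability at least $1-2e^{-cd}$. This proves (a).

For (b), assume $\|x\|=1$ and take $V=\operatorname{span}\{x\}$. The preceding argument bounds $\|PS_\beta x\|$ by $C\sqrt d\,\|\beta\|$. For the remaining component, apply Lemma 3(a) with $t=\bar r$ on a $\frac12$-net of the sphere of $\mathbb R^b$, of size at most $5^b$. It gives $|\langle x,S_\beta x\rangle|\le C\sqrt{\bar r}\,\|\beta\|$ for all $\beta$.

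For (c), take $\frac16$-nets of the three unit spheres containing $\beta$, $u$ and $v$. Their product has at most $13^{3d}$ points, and the supremum of $\langle u,S_\beta v\rangle$ is at most twice its maximum on this product. Lemma 3(a) with $t=Cd$ bounds that maximum by $C(\sqrt d+d/\sqrt r)\le Cd/\sqrt{\bar r}$. ∎
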